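# Correlation, Communication, and the Conservation of Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who know only their own payoffs can find a correlated equilibrium with little communication, but need exponentially much to find a Nash equilibrium. Hart and Mas-Colell suggested that coordination is conserved: what is missing from the equilibrium must be supplied by the process that leads to it. We prove a quantitative form of this law and determine the rate of exchange. Consider $n$-player games in which actions lie in an interval, payoffs are concave in one's own action, and marginal payoffs are bounded and have Lipschitz constant at most $\exp(\ln^4 n)$. Let $T$ be the number of bits needed to find a coarse correlated $1/n$-equilibrium of entropy at most $h$. Then
$$h+\ln\ln T=\ln n\pm O(\ln\ln n)\qquad\text{for all }0\le h\le \ln n .$$
The upper bound also holds for correlated equilibria of finite games with two actions per player, where $h$ is the entropy of the state of the correlation device. For these games we prove the lower bound with $h$ multiplied by a constant.

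## 1 Introduction

How much harder is it to find an equilibrium when less correlation is allowed? Take $n$ players, each of whom has two actions and knows only his own payoff function. A correlation device draws a state and then recommends actions, independently given the state. If the device may use about $n$ states, the players can find an equilibrium by exchanging polynomially many bits. If it has a single state, they are looking for a Nash equilibrium, and need exponentially many. What happens in between, say when the device has the entropy of $\sqrt n$ equally likely states?

Hart and Mas-Colell (2003) and Hart (2005) proposed a "Conservation Coordination Law," according to which coordination can be moved between an equilibrium and the dynamic that reaches it, but cannot be dispensed with. Foster and Hart (2018, Section 6, Remark (b)) appeal to it to explain why their Nash dynamic needs a common forecasting procedure, whereas the calibrated learning of Foster and Vohra (1997) does not. They also point to the source of the difficulty. A forecast that remains good after being leaked must solve a general fixed-point problem, while ordinary calibration gets by with linear ones.

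This law is informal, and it compares only the two extremes. One would like to know what quantity is conserved, and whether one kind of coordination can really be traded for the other.

We measure coordination in the equilibrium by the entropy $h$ of the device's state, and coordination in the process by the number $T$ of bits exchanged. For the concave games and the coarse equilibria described in the abstract, we show that
$$\ln T=n\,e^{-h},\quad\text{up to factors polylogarithmic in }n .$$
Up to these factors, each additional bit of correlation halves the exponent of the communication.

In the example above, it follows that $\exp(n^{1/2+o(1)})$ bits suffice for a $1/n$-equilibrium. In concave games this many are also necessary. For two-action games our lower bound has $e^{-Ch}$ in place of $e^{-h}$, and the exact rate remains open.

The upper bound interpolates between the two kinds of fixed points. The players solve leaky forecasting problems in only about $p$ dimensions, and about $n/p$ of the solutions carry almost all the weight of an equilibrium. The lower bound stacks copies of a hard $d$-dimensional fixed-point problem, so that an equilibrium that solves none of them must spread over about $n/d$ states.

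### 1.1 Literature

The *communication approach* to uncoupled dynamics is due to Conitzer and Sandholm (2004) and Hart and Mansour (2010). The latter obtain polynomial communication for correlated equilibria from the algorithm of Papadimitriou and Roughgarden (2008), which rests on the existence proof of Hart and Schmeidler (1989). Babichenko and Rubinstein (2017) prove the exponential lower bound for approximate Nash equilibria. We use its fixed-point version, due to Ganor, Karthik, and Pálvölgyi (2019).

Equilibria that are mixtures of few product distributions are called *sparse*. Foster, Golowich, and Kakade (2023) and Peng and Rubinstein (2024) prove that they are hard to compute in Markov games and games with incomplete information. We borrow their idea of repeating a hard game and letting later copies learn the state from earlier ones. For normal-form games, Anagnostides, Kalavasis, and Sandholm (2024) give lower bounds against a class of algorithms. The preprint *On the Computation of Sparse Equilibria in Normal-Form Games* (2026) proves PPAD-completeness for coarse equilibria of three-player games with any fixed number of products, and gives algorithms for constant accuracy. We know of no earlier matching bounds between the two extremes. A geometric relative of our upper bound is the theorem of Dobbins (2015) that every point of a $kp$-dimensional polytope is an average of $k$ points of its $p$-dimensional faces.

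The covering estimate of Section 3 is of the *generalized dual Sudakov* type studied by Mendelson, Milman, and Paouris (2019). Related results appear in Bednorz, Martynek, and Meller (2026) and in *A Quantitative Reverse Hargé Inequality and Applications in Convex Geometry* (2026). Here it is only a tool, and we prove the form that we need.

## 2 Coordination: Model and Result

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $B$ is its unit ball.

### 2.1 Games and Equilibria

There are $n\ge2$ players, and player $i$ chooses $x^i\in[-1,1]$. For $\Lambda\ge1$, a game belongs to $\mathcal G(n,\Lambda)$ if, for every $i$:

- the payoff $u^i(x)$ is concave and differentiable in $x^i$; and
- the marginal payoff $\phi^i:=\partial u^i/\partial x^i$ takes values in $[-1,1]$ and is $\Lambda$-Lipschitz in the maximum norm.

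An *$\varepsilon$-equilibrium* is a finitely supported distribution $\mu$ on $[-1,1]^n$ such that
$$\mathbb E_\mu\big[u^i(a,x^{-i})-u^i(x)\big]\le\varepsilon\qquad\text{for all }i\text{ and all }a\in[-1,1].$$
This is a coarse correlated $\varepsilon$-equilibrium. We call the atoms of $\mu$ its *states*.

A finite game with actions $\pm1$ and payoffs in $[-1,1]$ belongs to $\mathcal G(n,n)$ once a mixed action is identified with its mean. In this case $\mu$ is an $\varepsilon$-equilibrium exactly when the induced distribution of pure actions is a correlated $\varepsilon$-equilibrium. Indeed, always playing $a$ is the same as switching to $a$ whenever $-a$ is recommended.

### 2.2 Entropy and Communication

The coordination in $\mu$ is its Shannon entropy $H(\mu)$, in natural logarithms. Thus $H(\mu)=0$ means that $\mu$ is a Nash $\varepsilon$-equilibrium, and $H(\mu)\le\ln k$ when there are $k$ states.

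In a *protocol*, each player knows only his own payoff function, and the players broadcast bits. They may use private and common randomness, and computation is free. The output $\mu$ is determined by the broadcasts and the common randomness. The *cost* is the worst-case number of bits.

Put $\Lambda_n:=\exp(\ln^4n)$. Let $T(n,h)$ be the least cost of a protocol that, in every game of $\mathcal G(n,\Lambda_n)$, outputs with probability at least $2/3$ a $1/n$-equilibrium of entropy at most $h$. Costs below $3$ are counted as $3$, so that $\ln\ln T>0$.

### 2.3 Result

**Theorem 1.** *For all large $n$ and every $0\le h\le\ln n$,*
$$\big|\,h+\ln\ln T(n,h)-\ln n\,\big|\le C\ln\ln n .$$
*The upper bound is attained by a deterministic protocol. The lower bound holds already for games in which each payoff is linear in the player's own action.*

There are three steps. Section 3 bounds exponential moments of log-concave vectors. Section 4 uses this bound to construct the protocol (Theorem 5). Section 5 proves the lower bound (Theorem 8).

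## 3 Log-Concave Vectors

Let $m\ge4$, and let $G$ be a standard Gaussian vector in $\mathbb R^m$. For a compact set $V$, write $s_V(\zeta):=\max_{v\in V}v\cdot\zeta$ for its support function and $w(V):=\mathbb E\,s_V(G)$ for its width. A random vector is *isotropic* if it has mean zero and identity covariance.

The next proposition says that a log-concave vector has nearly Gaussian exponential moments, except in directions detected by a set of small width.

**Proposition 2.** *Let $X$ be a bounded isotropic log-concave vector in $\mathbb R^m$, let $1\le p\le m$, and put $R:=C\ln^2m\ge1$. There is a compact convex set $V\ni0$ with $w(V)\le Rp$ such that*
$$\ln\mathbb E\,e^{\zeta\cdot X}\le s_V(\zeta)+R\sqrt p\,|\zeta|$$
*for every $\zeta$ for which the right-hand side is at most $p$.*

### 3.1 Known Estimates

Here and in Section 4 we use the following facts.

**(F1)** If $X$ is isotropic and log-concave in $\mathbb R^m$, and $g\ge0$ is convex and positively homogeneous, then
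$$\frac{c}{\ln m}\,\mathbb E g(G)\le\mathbb E g(X)\le C\ln m\;\mathbb E g(G).$$
See Bizeul and Klartag (2025, Theorem 1.5 and Corollary 1.6). The upper bound goes back to Eldan and Lehec (2014).

**(F2)** A log-concave density on $\mathbb R^D$ with covariance $\Sigma$ is bounded by $C^D(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec (2025).

**(F3)** For every symmetric compact convex $K\subset\mathbb R^m$ and integer $1\le q<m$, there is a subspace of codimension $q$ whose intersection with $K$ has radius at most $Cw(K)/\sqrt q$ (Pajor and Tomczak-Jaegermann 1986).

**(F4)** A set of $J$ points in $B$ has width at most $\sqrt{2\ln J}$. If the points are at mutual distances at least $1$, its width is at least $c\sqrt{\ln J}$ (Sudakov's inequality; see Ledoux and Talagrand 1991).

### 3.2 Covering the Tilted Means

Let $\nu$ be the law of $X$, put $\psi(\zeta):=\ln\mathbb E e^{\zeta\cdot X}$, and let $\psi^*$ be its Legendre transform. The set $Z_p:=\{\psi^*\le p\}$ is convex and contains $0$. Convexity of $\psi^*$ gives
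$$Z_p\subseteq(p/q)Z_q\qquad\text{for }0<q\le p.\tag{1}$$
Since $\nu$ has a density and bounded support, each $a\in Z_p$ is the mean of an exponential tilt $\nu_a$ of $\nu$. This tilt is log-concave, and its relative entropy is $\mathrm{KL}(\nu_a\|\nu)=\psi^*(a)\le p$.

**Lemma 3.** *For every seminorm $\|\cdot\|$ and every $a\in Z_p$,*
$$\ln\mathbb E\,e^{-\|X-a\|}\ge-5p-C\ln m\;\mathbb E\|G\| .$$

**Proof.** Let $Y$ have law $\nu_a$. Let $E$ be spanned by the eigenvectors of its covariance whose eigenvalues exceed a large constant $\kappa$, and denote these eigenvalues by $\kappa_1,\dots,\kappa_D$. Write $P_E$ for the orthogonal projection on $E$.

*(i) There are few large eigenvalues.* Suppose $D\ge1$. Let $g$ be the density of $P_EX$, and let $S$ be the differential entropy of $P_EY$. Projection does not increase relative entropy, so $\mathbb E[-\ln g(P_EY)]\le p+S$. Comparing the law of $P_EY$ with the density proportional to $\sqrt g$ gives
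$$S\le\tfrac12(p+S)+\ln\int\sqrt g .$$
Log-concavity yields $\sqrt{g(x)g(x_0)}\le g((x+x_0)/2)$, and so $\int\sqrt g\le2^D(\sup g)^{-1/2}$. Also $\sup g\ge(2\pi e)^{-D/2}$, because the Gaussian maximizes entropy for a given covariance. Hence $S\le p+3D$.

By (F2), $S\ge\frac12\sum_i\ln\kappa_i-CD$. For $\kappa$ large enough, the two bounds give $\sum_i\ln\kappa_i\le4p$.

*(ii) Revealing the corresponding coordinates.* Put $W:=a+P_E(Y-a+G)$, with $G$ independent of $Y$. Then $\mathbb EW=a$, and the mutual information satisfies
$$I(Y;W)\le\tfrac12\sum_i\ln(1+\kappa_i)\le4p .$$
The function $\gamma(v):=\ln\mathbb Ee^{-\|X-v\|}$ is concave by Prékopa's theorem. The variational formula for relative entropy gives
$$\gamma(v)\ge-\mathbb E\big[\|Y-v\|\,\big|\,W=v\big]-\mathrm{KL}\big(\mathrm{law}(Y\mid W=v)\,\|\,\nu\big).$$
Averaging over $W$,
$$\gamma(a)\ge\mathbb E\gamma(W)\ge-\mathbb E\|Y-W\|-\mathrm{KL}(\nu_a\|\nu)-I(Y;W).$$
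Finally, $Y-W=P_{E^\perp}(Y-a)-P_EG$, and the first term has covariance at most $\kappa$ times the identity. The expected seminorm of a centered Gaussian increases with its covariance. So (F1), applied to the isotropic image of $Y$, gives $\mathbb E\|Y-W\|\le C\ln m\,\mathbb E\|G\|$. $\square$

We now use the packing argument from Talagrand's proof of the dual Sudakov inequality.

**Lemma 4.** *For $p\ge1$, the set $Z_p$ is covered by at most $e^{7p}$ balls of radius $C\sqrt p\ln m$.*

**Proof.** Suppose that $J=\lceil e^{7p}\rceil$ points $a_j\in Z_p$ are at mutual distances at least $t>0$. Define
$$\|x\|:=s\max_{i\ne j}\frac{|(a_i-a_j)\cdot x|}{|a_i-a_j|},\qquad s:=\frac{c\sqrt p}{\ln m}.$$
By (F4), $\mathbb E\|G\|\le Cs\sqrt p$. For small $c$, Lemma 3 therefore gives $\mathbb Ee^{-\|X-a_j\|}\ge e^{-6p}$ for every $j$.

For each $x$, at most one $j$ has $\|x-a_j\|<st/2$. Summing over $j$, we get $Je^{-6p}\le1+Je^{-st/2}$, and so $t\le14p/s$. A maximal $15p/s$-separated subset of $Z_p$ thus has fewer than $J$ points, and provides the cover. $\square$

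**Proof of Proposition 2.** Let $q$ run over $p,p/2,p/4,\dots$, stopping in $[1,2)$. By (1) and Lemma 4, $Z_p$ has a net $\mathcal N_q\subseteq Z_p$ with at most $e^{7q}$ points and radius $Cp\ln m/\sqrt q$. The coarsest net has a bounded number of points, and $Z_p$ is connected and contains $0$. Hence $Z_p\subseteq(Cp\ln m)B$.

Let $V:=\mathrm{conv}(\mathcal N_p\cup\{0\})$. Join each point of each net to a nearest point of the next coarser net, and the points of the coarsest net to $0$. By (F4), the increments at each scale contribute at most $Cp\ln m$ to the width. There are $O(\ln m)$ scales, so $w(V)\le Rp$. Also $Z_p\subseteq V+R\sqrt p\,B$.

Let $t:=s_V(\zeta)+R\sqrt p|\zeta|\le p$. If $\psi^*(a)\le p$, then $a\cdot\zeta-\psi^*(a)\le t$. If $p<\psi^*(a)<\infty$, then (1) gives $a\cdot\zeta\le\psi^*(a)t/p\le\psi^*(a)$. Thus $\psi(\zeta)=\sup_a[a\cdot\zeta-\psi^*(a)]\le t$. $\square$

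## 4 Replacing Correlation by Communication

**Theorem 5.** *Let $0<\varepsilon\le1$, $1\le p\le n$, and $\Theta:=\ln(8n\Lambda/\varepsilon)$. There is a deterministic protocol of cost at most $\exp(p\,\Theta^C)$ that, in every game of $\mathcal G(n,\Lambda)$, outputs an $\varepsilon$-equilibrium $\mu$ with*
$$H(\mu)\le\ln(n/p)+2\ln\Theta+C .$$

Think of a critic who puts weights on the $2n$ incentive constraints. Given a forecast of the weights, the players can choose a profile whose weighted regret is almost zero. If the critic responds to that profile, a correct forecast is a fixed point in $2n$ dimensions, which is too expensive to find.

The players instead keep a log-concave distribution over possible critics. By Proposition 2, it suffices to protect against a set of critics of small width, and this takes a fixed point in only about $p$ dimensions. The resulting profile satisfies all but about $e^{-p}$ of the critics. Since the logarithm of the volume of the critics has range about $n$, about $n/p$ such profiles are enough. The small remaining regret is canceled by states of low total probability.

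### 4.1 Forecasts and Regrets

Put $m:=2n$, $\alpha:=1/(4\Theta)$, and $\tau:=\alpha/(10m)$. Define $r(x)\in[-2,2]^m$ by
$$r_{i,a}(x):=(a-x^i)\phi^i(x),\qquad a=\pm1 .$$
By concavity, $\mu$ is an $\varepsilon$-equilibrium whenever every coordinate of $\mathbb E_\mu r$ is at most $\varepsilon$.

For a *forecast* $\lambda\in\mathbb R^m$, with positive and negative parts $\lambda^+$ and $\lambda^-$, put
$$x^i(\lambda):=\frac{\lambda^+_{i,1}-\lambda^+_{i,-1}}{\lambda^+_{i,1}+\lambda^+_{i,-1}+\tau},\qquad z(\lambda):=r(x(\lambda))+2\min\{1,\lambda^-/\tau\},$$
where the minimum is coordinatewise. The map $z$ is $e^{O(\Theta)}$-Lipschitz, and
$$z(\lambda)\ge r(x(\lambda)),\qquad\|z(\lambda)\|_\infty\le4,\qquad\lambda\cdot z(\lambda)\le4\tau m.\tag{2}$$
For the last inequality, note that $\lambda^+\cdot z=\tau\sum_ix^i\phi^i\le\tau n$, and that $-\lambda_j^-z_j\le2\tau$ for every coordinate $j$.

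Each player can compute his own two coordinates of $z(\lambda)$. To *query* $\lambda$, the players announce these coordinates, rounded up to $O(\Theta)$ binary digits. The announced vector is called an *answer*. It still satisfies the first two inequalities of (2).

### 4.2 Leaky Forecasts in Few Dimensions

Fix a commonly known log-concave density $\nu$ supported in $\varepsilon^{-1}B$, with mean $b$ and covariance $\Sigma$. A critic $\xi$ drawn from $\nu$ can be written as $b+\Sigma^{1/2}X$ with $X$ isotropic. For a vector $z$, write $\zeta:=\Sigma^{1/2}z$, so that
$$\xi\cdot z=b\cdot z+X\cdot\zeta .$$

**Lemma 6.** *Let $U\ni0$ be compact and convex with $w(U)\le w$, and let $q$ be a positive integer, where $1\le w,q\le e^{O(\Theta)}$. At cost $e^{O(q\Theta)}$ the players can find an answer $z$ with*
$$b\cdot z+s_U(\zeta)\le\frac{Cw}{\sqrt q}\,|\zeta|+\frac\alpha2 .$$

**Proof.** *(i) Compressing $U$.* Since $0\in U$, we have $U\subseteq3wB$. Put $\delta:=1/(3\sqrt{m+q})$. The symmetric set $U-U+3w\delta B$ has width at most $3w$. By (F3) there is an orthogonal projection $\Gamma$ of rank at most $q$ whose kernel meets this set within radius $Cw/\sqrt q$. (If $q\ge m$, take the identity.)

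For $y$ in the range of $\Gamma$, let $u(y)$ minimize $|\Gamma u-y|^2+\delta^2|u|^2$ over $U$. This is a nearest-point projection on the convex set $\{(\Gamma u,\delta u):u\in U\}$, so $u(\cdot)$ is $1/\delta$-Lipschitz.

For $v\in U$, the vector $e:=v-u(\Gamma v)$ satisfies $|\Gamma e|\le\delta|v|\le3w\delta$. Applying the choice of $\Gamma$ to $e-\Gamma e$ gives
$$|v-u(\Gamma v)|\le Cw/\sqrt q.\tag{3}$$

*(ii) A fixed point.* Put $\lambda(y):=b+\Sigma^{1/2}u(y)$. Send $v\in U$ to the point of $U$ nearest to $v+\Sigma^{1/2}z(\lambda(\Gamma v))$. By Brouwer's theorem this map has a fixed point $v$. For $\lambda=\lambda(\Gamma v)$ and $z=z(\lambda)$, the point $v$ maximizes $v\cdot\zeta$ over $U$. By (2) and (3),
$$b\cdot z+s_U(\zeta)=\lambda\cdot z+(v-u(\Gamma v))\cdot\zeta\le0.4\,\alpha+\frac{Cw}{\sqrt q}|\zeta| .$$

*(iii) Finding it.* The set $\Gamma U$ has dimension at most $q$ and radius $e^{O(\Theta)}$. The map $y\mapsto z(\lambda(y))$ is $e^{O(\Theta)}$-Lipschitz, and so are both sides of the desired inequality as functions of $z$. The players query $\lambda(y)$ for all $y$ in a grid of mesh $e^{-C\Theta}$. For a fine enough grid and rounding, one of the answers loses at most $0.1\,\alpha$ against the fixed point. Everyone can check which answers satisfy the inequality. $\square$

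### 4.3 One Round

Put $\beta:=p/3$.

**Lemma 7.** *At cost $\exp(p\,\Theta^C)$ the players can find either*

*(a) an answer $z$ with $\ln\mathbb E_\nu e^{\beta\,\xi\cdot z}\le\alpha\beta$; or*

*(b) finitely many answers $z^j$ with $\nu\{\xi:\min_j\xi\cdot z^j<-1\}\ge1/m$.*

**Proof.** Take $V$ and $R$ from Proposition 2, and put
$$A:=11R\sqrt p/\alpha,\qquad P:=(CA\ln m)^2,\qquad J:=\lceil e^P\rceil,$$
with $C$ large. We generate up to $J$ answers. Having obtained $z^1,\dots,z^{j-1}$, with directions $\theta^l:=\zeta^l/|\zeta^l|$, let
$$U:=V+\sqrt P\,\mathrm{conv}\{0,\theta^1,\dots,\theta^{j-1}\}.$$
By (F4), $w(U)\le3P$. Lemma 6 with $q=\lceil CP^2/p\rceil$ gives an answer $z=z^j$ with
$$b\cdot z+s_V(\zeta)+\sqrt P\max_{l<j}(\theta^l\cdot\zeta)^+\le\sqrt p\,|\zeta|+\alpha/2,\tag{4}$$
where an empty maximum is $0$. Both $P$ and $q$ are at most $p\Theta^C$, so the total cost is as stated. There are three cases.

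*Case 1: $b\cdot z<-1-2|\zeta|$.* By Chebyshev's inequality, $\xi\cdot z<-1$ with probability at least $3/4$. We stop with (b).

*Case 2: Case 1 fails, and $|\zeta|\le\alpha/(4R\sqrt p)$.* Put $t:=s_V(\zeta)+R\sqrt p|\zeta|$. By (4), $b\cdot z+t\le\alpha$. Since Case 1 fails, $t\le3$. Proposition 2 therefore applies to $\beta\zeta$, and gives
$$\ln\mathbb E_\nu e^{\beta\xi\cdot z}\le\beta(b\cdot z+t)\le\alpha\beta .$$
We stop with (a).

*Case 3: neither holds.* Divide (4) by $|\zeta|$, and use $s_V\ge0$ and $1/|\zeta|<4R\sqrt p/\alpha$. This gives
$$\sqrt P\,\theta^l\cdot\theta^j\le A\quad(l<j),\qquad b\cdot z^j+1\le A|\zeta^j|.\tag{5}$$
We go on to the next answer.

Suppose that Case 3 occurs $J$ times. By (5), the unit vectors $\theta^j$ have inner products at most $1/2$, so their mutual distances are at least $1$. Put $g(x):=\max_j(-\theta^j\cdot x)^+$. By (F1) and (F4),
$$\mathbb Eg(X)\ge c\sqrt P/\ln m\ge A+1 .$$
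Since $\mathbb Eg(X)^2\le\mathbb E|X|^2=m$, the Cauchy–Schwarz inequality gives $\mathbb P[g(X)>A]\ge1/m$. On this event, some $j$ has $\xi\cdot z^j<b\cdot z^j-A|\zeta^j|\le-1$. This is (b). $\square$

### 4.4 The Protocol

**Proof of Theorem 5.** *(i) Rounds.* The players keep a list $Q$ of *reserve* answers and a list of *selected* answers, whose sum is denoted by $S$. Both lists start empty. Put
$$K:=\{\xi\in\varepsilon^{-1}B:\ \xi\cdot z\ge-1\text{ for all }z\in Q\},\qquad\Psi:=\ln\int_Ke^{\beta\,\xi\cdot S}\,d\xi .$$
By (2), $K$ always contains $\rho B$, where $\rho:=1/(4\sqrt m)$.

In each round, apply Lemma 7 to the density on $K$ proportional to $e^{\beta\xi\cdot S}$. In case (a), select the answer. This increases $\Psi$ by at most $\alpha\beta$. In case (b), add the answers to $Q$. This decreases $\Psi$ by at least $1/m$. Stop when the number of selected answers reaches
$$k:=\left\lceil\frac{m\ln(2/(\rho\varepsilon))}{\alpha\beta}\right\rceil=O\!\left(\frac{n\Theta^2}{p}\right).$$
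Initially $\Psi=\ln\mathrm{vol}(\varepsilon^{-1}B)$, and by symmetry of the ball we always have $\Psi\ge\ln\mathrm{vol}(\rho B)$. So there are $O(m^2\Theta)$ rounds of type (b), and the total cost is at most $\exp(p\Theta^C)$.

*(ii) No remaining critic objects much.* For $\xi$ in the final set $K$, convexity gives $\xi/2+(\rho/2)B\subseteq K$. Hence
$$\tfrac12\beta\,\xi\cdot S+\ln\mathrm{vol}\big(\tfrac\rho2B\big)\le\Psi\le\ln\mathrm{vol}(\varepsilon^{-1}B)+k\alpha\beta .$$
By the choice of $k$, it follows that $\xi\cdot S\le4\alpha k$.

*(iii) The equilibrium.* The set $-K$ is the polar of $\mathrm{conv}(Q\cup\varepsilon B)$. By (ii) and the bipolar theorem, $-S/(4\alpha k)$ belongs to this convex hull. So there are weights $\pi_z\ge0$, of sum at most $1$, with
$$\Big|\frac Sk+4\alpha\sum_{z\in Q}\pi_zz\Big|\le4\alpha\varepsilon\le\varepsilon .$$
By Carathéodory's theorem, we may assume that at most $m+1$ weights are positive.

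Give weight $1/k$ to the profile behind each selected answer and weight $4\alpha\pi_z$ to the profile behind each $z\in Q$. Divide by the total weight, which is at least $1$, and call the result $\mu$. Each answer dominates the regret vector of its profile, so $\mu$ is an $\varepsilon$-equilibrium. The reserve profiles have total probability at most $4\alpha=1/\Theta$, and so
$$H(\mu)\le\ln2+\ln k+\frac{\ln(m+1)}\Theta\le\ln k+2 .\qquad\square$$

## 5 The Lower Bound

**Theorem 8.** *For all large $n$ and every $0\le h\le\ln n$,*
$$\ln\ln T(n,h)\ge\ln n-h-C\ln\ln n .$$
*This holds even if each payoff is required to be linear in the player's own action.*

For $y\in\mathbb R^d$, write $|y|_{(1)}:=\|y\|_1/d$ and $|y|_{(2)}:=|y|/\sqrt d$. We reduce from the following problem.

**Theorem 9 (Ganor, Karthik, and Pálvölgyi 2019, Corollary 1.3).** *There are constants $\lambda_0\ge1$ and $\delta>0$ for which the following holds for all large even $d$. Let $f:[0,1]^d\to[0,1]^d$ be such that $F(y):=f(y)-y$ is $\lambda_0$-Lipschitz in $|\cdot|_{(2)}$. Alice knows the first $d/2$ coordinate functions of $f$, and Bob knows the others. Every randomized protocol that finds, with probability at least $2/3$, a point with $|F(y)|_{(2)}\le\delta$ needs $e^{cd}$ bits in the worst case.*

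Call $y$ a *solution* if $|F(y)|_{(2)}\le\delta/2$.

Our game has $L$ layers, and the actions in layer $\ell$ determine a point $y^\ell$. The earlier points are sorted into bins by decision trees. Equilibrium forces $F(y^\ell)$ to average to nearly zero within the bins of large probability, which is a calibration property. If $y^\ell$ is not a solution, it must therefore vary within these bins, and so it splits them. After enough layers, few large bins are left. To keep the number of players small, the exponentially many bins share players.

### 5.1 Trees and Bins

Fix an even $d\ge2$, an integer $k\ge2$, and $0<\eta\le1/2$. Take
$$L:=\lceil\eta^{-1}\ln(2k)\rceil,\qquad0<\sigma\le\eta/L,\qquad N:=\lceil C_0\,d\,\sigma^{-6}\rceil,$$
where $C_0$ is a large constant. Write $[u]_0^1$ for the point of $[0,1]$ nearest to $u$.

Consider $N$ complete binary trees, each with $L$ levels of internal nodes. Let $\mathcal C_\ell$ be the set of all nodes at level $\ell$, the roots being at level $1$. Each internal node $c$ has a *label* $(i_c,\tau_c)\in\{1,\dots,d\}\times[0,1]$.

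A sequence $Y=(y^1,\dots,y^L)$ of points of $[0,1]^d$ defines a random walk down each tree. From $c\in\mathcal C_\ell$, the walk goes right with probability
$$r_c(Y):=\big[(y^\ell_{i_c}-\tau_c)/\sigma\big]_0^1 .$$
Let $t_c(Y)$ be the probability of reaching $c$. For $c\in\mathcal C_\ell$ it depends only on $y^1,\dots,y^{\ell-1}$, and $\sum_{c\in\mathcal C_\ell}t_c=N$. We say that $Y$ and $Y'$ *agree* in a tree at level $\ell$ if both walks reach the same node of that level with probability one.

Given a distribution of pairs $(Y,\Phi)$ with $\Phi\in[-1,1]^d$, define the *mass*, *bias*, and *split* of a node by
$$m_c:=\mathbb E\,t_c,\qquad v_c:=\mathbb E[t_c\Phi_{i_c}],\qquad s_c:=\min\{\mathbb E[t_cr_c],\ \mathbb E[t_c(1-r_c)]\}.$$
Put $e_c:=|v_c|+s_c$. Let $\bar e_c$ be the average of $e_c$ when the label of $c$ is replaced by a uniformly random one, with the distribution held fixed. Let $\chi$ be the function that equals $0$ up to $1/(4k)$, equals $1$ from $1/(2k)$ on, and is linear in between.

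The next two lemmas are proved in the Appendix.

**Lemma 10.** *The labels can be chosen so that, for every $\ell\le L$:*

*(a) for all $Y,Y'$, the fraction of trees in which they do not agree at level $\ell$ is at most*
$$\sum_{j<\ell}|y^j-y'^j|_{(1)}+CL\sigma;$$

*(b) for every distribution of $(Y,\Phi)$,*
$$\sum_{c\in\mathcal C_\ell}\chi(m_c)(\bar e_c-e_c)\le CL\sigma N .$$

**Lemma 11.** *Let $\mathcal C$ be a finite set divided into two classes, and let $s\ge1$ be an integer. There is a nonnegative matrix $A$, with columns indexed by $\mathcal C$ and at most $Cs\sigma^{-2}\ln(3|\mathcal C|)$ rows, whose columns sum to $1$ and each of whose rows is supported in one class, such that*
$$\|Av\|_1\ge\sum_{c\in I}|v_c|-4\sigma\|v\|_1,\qquad\sum_j\big((A\mathbf 1_I)_j-1\big)^+\le\sigma|I|$$
*for every vector $v$ and every $I\subseteq\mathcal C$ with $|I|\le s$.*

### 5.2 The Game

Fix labels as in Lemma 10. Divide $\mathcal C_\ell$ into two classes according to whether $i_c\le d/2$, and take $A^\ell$ from Lemma 11 with $s=4kN$. Add zero rows so that all the $A^\ell$ have the same number of rows. None of these choices depends on $f$.

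There is one player $(\ell,j)$ for each row $j$ of each $A^\ell$. Since $L\le1/\sigma$, the number of players is
$$M\le C\,d\,k\,\sigma^{-10}\ln d.\tag{6}$$
Let $x^\ell$ be the vector of actions in layer $\ell$. Define $Y(x)$ layer by layer:
$$w^\ell_i:=\frac dN\sum_{c\in\mathcal C_\ell:\ i_c=i}t_c(Y)\sum_jA^\ell_{jc}x^\ell_j,\qquad y^\ell_i:=\Big[\frac12+\frac{w^\ell_i}\eta\Big]_0^1.\tag{7}$$
Put
$$g^\ell_j(x):=\sum_{c\in\mathcal C_\ell}A^\ell_{jc}\,t_c(Y)\,F_{i_c}(y^\ell),$$
and let $\hat g^\ell_j(x)$ be the value of $g^\ell_j$ when $x^\ell_j$ is replaced by $0$. The payoff of player $(\ell,j)$ is $x^\ell_j\,\hat g^\ell_j(x)/N$.

This payoff is linear in the player's own action, with slope in $[-1,1]$. Since each row involves only one class, the payoff function is known to Alice or to Bob.

Let $\mathcal S$ be the set of profiles $x$ for which some $y^\ell(x)$ is a solution.

**Proposition 12.** *Let $\mu=\sum_\theta\pi_\theta\mu_\theta$ be a $1/M$-equilibrium, written as a mixture of distributions. Suppose that for each $\theta$ there is a sequence $Y_\theta$ with*
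$$\mathbb E_{\mu_\theta}\sum_\ell|y^\ell(x)-y^\ell_\theta|_{(1)}\le\eta.\tag{8}$$
*Then, for an absolute constant $C_1\ge1$,*
$$\sum_{\theta:\ \pi_\theta\ge1/k}\pi_\theta\le4\mu(\mathcal S)+C_1\eta .$$

**Proof.** At level $\ell$ we use the distribution of $(Y(x),F(y^\ell(x)))$ under $\mu$. We omit the superscript $\ell$ when the layer is fixed. Recall that $L\sigma\le\eta$.

*(i) A single player has little influence.* Fix $x$, and put $\rho_j:=\sum_cA_{jc}t_c$, so that $\sum_j\rho_j=N$. Replacing $x_j$ by $0$ leaves the $t_c$ of this level unchanged. It moves $y^\ell$ by at most $d\rho_j/(N\eta)\le\eta\rho_j$ in $\|\cdot\|_1$, and so moves each $F_i$ by at most $\lambda_0\eta\rho_j$. Thus $|g_j-\hat g_j|\le2\lambda_0\eta\rho_j$ when $\rho_j\le2$. When $\rho_j>2$, we have $|g_j-\hat g_j|\le2\rho_j\le4(\rho_j-1)$.

By Lemma 10(a) with $Y'=Y$, the nodes outside $I:=\{c\in\mathcal C_\ell:t_c=1\}$ have total $t_c$ at most $C\eta N$. Lemma 11 then gives $\sum_j(\rho_j-1)^+\le C\eta N$. Therefore
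$$\sum_j|g_j-\hat g_j|\le C\eta N.\tag{9}$$

*(ii) Large bins have small bias.* Deviations to $\pm1$ give $|\mathbb E\hat g_j|\le\mathbb E[x_j\hat g_j]+N/M$. Sum over the $M/L\le\eta M$ players of the layer, and use (9) and $\mathbb Eg=Av$:
$$\|Av\|_1\le\mathbb E\sum_jx_jg_j+C\eta N=\frac Nd\,\mathbb E\sum_iw_iF_i(y^\ell)+C\eta N .$$
If $|w_i|\ge\eta/2$, then $y_i^\ell$ is the corresponding endpoint of $[0,1]$, and so $w_iF_i\le0$. Hence $w_iF_i\le\eta/2$ always, and $\|Av\|_1\le C\eta N$.

At most $4kN$ nodes of the level have $\chi(m_c)>0$, and $\|v\|_1\le N$. By Lemma 11,
$$\sum_{c\in\mathcal C_\ell}\chi(m_c)|v_c|\le C\eta N.\tag{10}$$

*(iii) Large bins cannot split often.* Put $\omega(u):=u\ln(1+4ku)$. If the children of $c$ have masses $m'$ and $m''$, the smaller of which is $s_c$, then
$$\omega(m_c)-\omega(m')-\omega(m'')\ge s_c\ln\frac{1+4km_c}{1+2km_c}\ge\chi(m_c)\,s_c\ln\frac43 .$$
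The left-hand sides telescope along each tree. Hence
$$\sum_\ell\sum_{c\in\mathcal C_\ell}\chi(m_c)s_c\le CN\ln(2k)\le C\eta NL.\tag{11}$$

*(iv) Away from solutions, a bin is biased or splits.* Let $c\in\mathcal C_\ell$ have $m_c>0$. Let $y,y'$ be independent copies of $y^\ell$ under the distribution $t_c\mu/m_c$. For a given label $(i,\tau)$, let $r,r'$ be their probabilities of going right. Then
$$2s_c/m_c\ge\mathbb E[r(1-r')+r'(1-r)]\ge\mathbb E|r-r'| .$$
Moreover, $\int_0^1|r-r'|\,d\tau\ge|y_i-y'_i|-\sigma$. Averaging over the label gives
$$\bar e_c/m_c\ge|\mathbb EF(y)|_{(1)}+\tfrac12\mathbb E|y-y'|_{(1)}-\sigma/2 .$$
On the other hand,
$$\mathbb E|F(y)|_{(2)}^2=|\mathbb EF(y)|_{(2)}^2+\tfrac12\mathbb E|F(y)-F(y')|_{(2)}^2\le|\mathbb EF(y)|_{(1)}+\tfrac{\lambda_0^2}2\,\mathbb E|y-y'|_{(1)} .$$
Outside $\mathcal S$ we have $|F(y^\ell)|_{(2)}>\delta/2$. It follows that
$$m_c\le\mathbb E_\mu[t_c\mathbf 1_{\mathcal S}]+C(\bar e_c+\sigma m_c).$$
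Multiply by $\chi(m_c)$ and sum over all internal nodes. Lemma 10(b), (10), and (11) give
$$\frac1{NL}\sum_\ell\sum_{c\in\mathcal C_\ell}\chi(m_c)m_c\le\mu(\mathcal S)+C\eta.\tag{12}$$

*(v) Likely states produce large bins.* We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial for large $C_1$. Fix $\theta$ with $\pi_\theta\ge1/k$. By (8) and Lemma 10(a), the $\mu_\theta$-expected fraction of trees in which $Y(x)$ and $Y_\theta$ do not agree at level $L$ is at most $1/4$. So in at least half of the trees, the walk of $Y_\theta$ is deterministic and is followed with $\mu_\theta$-probability at least $1/2$.

Each of the $L$ nodes on such a path receives mass at least $\pi_\theta/2\ge1/(2k)$ from $\theta$, and so has $\chi(m_c)=1$. Thus $\theta$ contributes at least $\pi_\theta/4$ to the left-hand side of (12). Sum over these $\theta$. $\square$

### 5.3 The Reduction

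**Proof of Theorem 8.** *(i) Parameters.* Take
$$k:=\lceil e^{h+1}\rceil,\qquad\eta:=\frac1{2C_1(h+1)},\qquad\sigma:=\eta/L .$$
Then $L=O(\ln^2n)$ and $1/\sigma=O(\ln^3n)$. Let $d$ be the largest even integer not exceeding $cne^{-h}/\ln^{31}n$. If $d\le\ln n$, the claim follows from $\ln\ln T>0$, so assume $d>\ln n$. For small $c$, (6) gives $M\le n$. Add players with zero payoffs to bring their number to $n$.

In (7), changes in the maximum norm satisfy
$$\|\Delta y^\ell\|_\infty\le\frac d\eta\Big(\|\Delta x\|_\infty+\frac2\sigma\sum_{j<\ell}\|\Delta y^j\|_\infty\Big).$$
So the marginal payoffs have Lipschitz constant at most $(Cd/(\eta\sigma))^{L+1}=\exp(O(\ln^3n))$. For large $n$ the game belongs to $\mathcal G(n,\Lambda_n)$.

*(ii) Low entropy reveals a solution.* Let $\mu$ be a $1/n$-equilibrium with $H(\mu)\le h$. Its states of probability below $1/k$ have total probability at most $h/\ln k\le h/(h+1)$. Apply Proposition 12 with the $\mu_\theta$ equal to the point masses at the states, so that (8) is immediate. We get $\mu(\mathcal S)\ge1/(8(h+1))$.

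*(iii) Simulation.* Alice and Bob run the protocol, each acting for the players whose payoffs he or she knows. Using common randomness, they then draw $C(h+1)$ profiles from the output. For each profile and each $\ell$, each announces whether his or her coordinates contribute at most $\delta^2/2$ to $|F(y^\ell)|^2_{(2)}$.

Every solution passes this test, and every point that passes has $|F|_{(2)}\le\delta$. Two independent repetitions therefore succeed with probability above $2/3$. By Theorem 9,
$$2T(n,h)+O(\ln^3n)\ge e^{cd}.$$
Since $d>\ln n$, this gives $\ln\ln T(n,h)\ge\ln d-C$. $\square$

**Proof of Theorem 1.** The lower bound is Theorem 8. For the upper bound, take $\Lambda=\Lambda_n$ and $\varepsilon=1/n$, so that $\ln\Theta=O(\ln\ln n)$. Let $h_0:=2\ln\Theta+C$ be the additive term in Theorem 5.

If $h\ge h_0$, apply that theorem with $p=ne^{h_0-h}$. If $h<h_0$, the players announce their rounded marginal payoffs on a grid of mesh $e^{-C\Theta}$ in $[-1,1]^n$. By Brouwer's theorem some profile has $r(x)\le0$, so they can identify a Nash $\varepsilon$-equilibrium on the grid. Its entropy is $0$, and the cost is $e^{O(n\Theta)}$. In both cases $\ln\ln T\le\ln n-h+O(\ln\ln n)$. $\square$

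## 6 Finite Games

Let $T_2(n,h)$ be defined like $T(n,h)$, but for finite games with two actions per player and payoffs in $[-1,1]$. The output is now a device that induces a correlated $1/n$-equilibrium, and $h$ bounds the entropy of its state.

**Theorem 13.** *For all large $n$ and every $0\le h\le\ln n$,*
$$\ln n-Ch-C\ln\ln n\ \le\ \ln\ln T_2(n,h)\ \le\ \ln n-h+C\ln\ln n .$$

The new difficulty is that the players' independent randomizations may be amplified from layer to layer, and so split bins without any help from the device. We suppress them by replacing each player with a group.

**Proof.** The upper bound is a special case of Theorem 1. For the lower bound, take
$$k:=\lceil e^{2h+1}\rceil,\qquad\eta:=\frac1{4C_1},\qquad\sigma:=\frac{c\,\eta}{L(1+2/\eta)^L}.$$
Now $L=O(h+1)$ and $1/\sigma=e^{O(h+1)}$.

*(i) Groups.* Replace each player $(\ell,j)$ of Section 5.2 by $\lceil2\sigma^{-2}\ln(2M)\rceil$ players with actions $\pm1$, and let $x^\ell_j$ be their average action. A member of the group who plays $a$ receives $a\,\hat g^\ell_j(x)/N$.

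By (6), there are at most $d\,e^{C(h+1)}\ln^2d$ players. Let $d$ be the largest even integer not exceeding $ne^{-C(h+1)}/\ln^2n$. As before, we may assume $d>\ln n$, and we add players with zero payoffs.

Consider a $1/n$-equilibrium with states $\theta$, probabilities $\pi_\theta$, and entropy at most $h$. Let $\mu_\theta$ be the law of the realized group averages $x$ in state $\theta$. Averaging the incentive constraints within each group shows that $\mu:=\sum\pi_\theta\mu_\theta$ is a $1/M$-equilibrium of the game of Section 5.2.

*(ii) The noise stays small.* Let $x_\theta$ be the mean of $\mu_\theta$, and put $Y_\theta:=Y(x_\theta)$. Given $\theta$ the actions are independent, so Hoeffding's maximal inequality gives $\mathbb E_{\mu_\theta}\|x-x_\theta\|_\infty\le\sigma$.

Put $\Delta_\ell:=|y^\ell(x)-y^\ell_\theta|_{(1)}$. By (7) and Lemma 10(a),
$$\Delta_\ell\le\frac2\eta\Big(\sum_{j<\ell}\Delta_j+CL\sigma+\|x-x_\theta\|_\infty\Big).$$
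Hence $\mathbb E_{\mu_\theta}\sum_\ell\Delta_\ell\le CL\sigma(1+2/\eta)^L\le\eta$ for small $c$. This is (8).

*(iii) Conclusion.* The states with $\pi_\theta<1/k$ have total probability at most $h/\ln k\le1/2$. Proposition 12 gives $\mu(\mathcal S)\ge1/16$. The simulation in the proof of Theorem 8 now yields $\ln\ln T_2(n,h)\ge\ln d-C$. $\square$

**Remarks.** *(a) More actions.* Theorem 5 extends to correlated $\varepsilon$-equilibria of arbitrary finite games with payoffs in $[-1,1]$. If player $i$ has $m_i\ge2$ actions, replace $n$ by the number of constraints $m=\sum_im_i(m_i-1)$, and take $\Theta=\ln(8m/\varepsilon)$. Use the regrets
$$r_{i,a,a'}(x):=x^i(a)\big(u^i(a',x^{-i})-u^i(a,x^{-i})\big).$$
Following Hart and Schmeidler (1989), let $x^i(\lambda)$ be the invariant distribution of the Markov chain with transition rates $\lambda^+_{i,a,a'}+\tau$. Then $\sum_j(\lambda_j^++\tau)r_j=0$, which gives (2). If $Q$ is the generator with rates $\lambda^+$, then $x^i(\lambda)=\tau\mathbf 1^\top(\tau m_iI-Q)^{-1}$, which is $e^{O(\Theta)}$-Lipschitz by the resolvent identity. The rest of Section 4 is unchanged.

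*(b) Dynamics.* In a two-action game, a protocol of cost $T$ can be carried out by an uncoupled dynamic in $T$ periods. Conversely, $T$ periods of play amount to $nT$ bits. A factor of $n$ is absorbed in the error terms. So Theorem 13 also bounds the number of periods needed until the history of play determines the device.

*(c) Entropy and the number of states.* The device of Theorem 5 puts all but $1/\Theta$ of its probability on $O(n\Theta^2/p)$ states, but it may have $2n+1$ further states. We have not shown that these can be removed.

*(d) What remains open.* Our matching lower bound uses continuous actions and a quasi-polynomial Lipschitz constant. We do not know whether the same rate holds for polynomial Lipschitz constants, or whether $Ch$ can be replaced by $h$ in Theorem 13. Nor do we know whether a simple adaptive rule can attain the upper bound.

## A Appendix

**Proof of Lemma 10.** Choose the labels independently and uniformly. Take a grid of mesh $\sigma^3$ in $[0,1]^{dL}\times[-1,1]^d$. It has $e^D$ points, where $D\le Cd\sigma^{-2}$.

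*(a)* Fix $\ell$ and grid sequences $Y,Y'$. In each tree, follow the path that goes right at a node $c$ of level $j$ exactly when $y^j_{i_c}>\tau_c$. Call the tree *bad* if, at some level $j<\ell$ of this path, $\tau_c$ is within $2\sigma$ of the interval between $y^j_{i_c}$ and $y'^j_{i_c}$. The label of a node is independent of the path leading to it, so this has probability at most
$$\sum_{j<\ell}|y^j-y'^j|_{(1)}+4L\sigma .$$
In a tree that is not bad, any two sequences within $\sigma^3$ of $Y$ and $Y'$ agree at level $\ell$.

The trees are independent. So the fraction of bad trees exceeds its expectation by $\sigma$ with probability at most $e^{-2\sigma^2N}$. A union bound over the at most $Le^{2D}$ choices shows that (a) fails with probability below $1/3$ when $C_0$ is large.

*(b)* Fix $\ell$ and condition on the labels at earlier levels, which fixes the functions $t_c$ for $c\in\mathcal C_\ell$. On $[0,1]$, write $\chi=\sum_a\chi_a$. Here $a$ ranges over the $O(L)$ numbers $2^j/(2k)<2$ with $j\ge0$, and $\chi_a$ is the tent function with support $[a/2,2a]$ and value $1$ at $a$. It suffices to bound
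$$\sum_{c\in\mathcal C_\ell}\chi_a(m_c)(\bar e_c-e_c)\tag{13}$$
by $C\sigma N$, for each $a$ and every distribution.

As a function of $v_c$ and the masses of the two children, $\chi_a(m_c)e_c$ is $C$-Lipschitz. It is at most $3a$, and it vanishes when $m_c\le a/2$.

Replace the distribution by the empirical distribution of $P:=\lceil1/(a\sigma^2)\rceil$ independent samples. Each empirical mass or bias at $c$ has variance at most $m_c/P$. If $m_c\ge a/4$, the expected absolute change in $\chi_a(m_c)e_c$ is at most $C\sqrt{m_c/P}\le C\sigma m_c$. If $m_c<a/4$, Chebyshev's inequality bounds it by
$$3a\cdot\frac{16m_c}{Pa^2}\le C\sigma m_c .$$
These estimates hold for every label of $c$, and so also for the average over labels. Since $\sum_cm_c=N$, some sample changes (13) by at most $C\sigma N$. Rounding the sample to the grid changes the law of each walk by at most $L\sigma^2\le\sigma$ in total variation, and so changes (13) by at most another $C\sigma N$.

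There are at most $e^{DP}\le\exp(2D/(a\sigma^2))$ rounded samples. For each of them, the terms of (13) are independent functions of the labels at level $\ell$, with mean zero. The term of $c$ has range at most $\frac32\chi_a(m_c)m_c$, so the squared ranges sum to at most $\frac92aN$. By Hoeffding's inequality, (13) exceeds $\sigma N$ with probability at most $\exp(-\sigma^2N/(3a))$.

For large $C_0$, a union bound over the samples, $a$, and $\ell$ shows that (b) fails with probability below $1/3$. So some choice of labels satisfies both (a) and (b). $\square$

The last proof is the expander argument of Berinde, Gilbert, Indyk, Karloff, and Strauss (2008).

**Proof of Lemma 11.** Put $\Delta:=\lceil\sigma^{-1}\ln(3|\mathcal C|)\rceil$, and give each class its own $\lceil2e^2s\Delta/\sigma\rceil$ rows. Each column picks $\Delta$ rows of its class, independently and uniformly. Let $A_{jc}$ be the number of times that $c$ picks $j$, divided by $\Delta$.

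Among the picks of $u\le2s$ given columns, each repeats an earlier one with conditional probability at most $\sigma/e^2$. By Chernoff's bound, there are more than $\sigma\Delta u$ repeats with probability at most $e^{-\sigma\Delta u}\le(3|\mathcal C|)^{-u}$. By a union bound, we can fix the picks so that every set of $u\le2s$ columns has at most $\sigma\Delta u$ repeats. The second inequality of the lemma follows at once.

For the first, order the columns by decreasing $|v_c|$. We may take $I$ to be the first $s$ of them, or all of them if there are fewer. Let $n_c$ count the picks of $c$ that land on a row already picked by a column of $I$. In each row picked by $I$, keep the first pick and subtract the others. This gives
$$\|Av\|_1\ge\sum_{c\in I}|v_c|-\frac2\Delta\sum_{c\in I}n_c|v_c|-\frac1\Delta\sum_{c\notin I}n_c|v_c| .$$
The first $u\le s$ columns have $\sum n_c\le\sigma\Delta u$. Summation by parts therefore bounds the second term by $2\sigma\|v\|_1$.

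Divide the remaining columns into consecutive blocks of size $s$, the last possibly shorter. Each block has $\sum n_c\le2\sigma\Delta s$, and each of its $|v_c|$ is at most the average over the preceding block. So the third term is also at most $2\sigma\|v\|_1$. $\square$
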